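# Ranking Masked Regions Using Conditional Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator that fills in a masked image region can be used to test whether that region helps predict a response. We ask whether it can also decide which of two regions helps more, and we find the exact threshold for every continuous loss on compact spaces. Under squared loss, two non-nested masks can be ordered if and only if their Bayes risks differ by more than the variance of a conditional Wasserstein barycenter. At or below this threshold, no valid test has power above its level at any sample size, even with a perfect generator. Above it, we give a consistent test with finite-sample size control. For scalar responses, one generated image per observation suffices, and the test has power at the $n^{-1/2}$ scale when its working models converge at rate $n^{-1/4}$. We also determine what can be learned about all masks jointly. Pairwise comparisons settle the ranking of disjoint regions for scalar responses, but not for multivariate ones.

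## 1 Introduction

Let $X$ be an image, $Y$ a response, and $Z$ the image with one region covered. Zhang, Huang, Yang and Shao (2025) test the conditional mean independence (CMI) hypothesis $\mathbb E[Y|X]=\mathbb E[Y|Z]$ using a generator of $X$ given $Z$ and a regression of $Y$ on $Z$. If these have errors $n^{-\alpha_1}$ and $n^{-\alpha_2}$, their test is valid when $\alpha_1+\alpha_2>1/2$. A good generator thus compensates for a poor regression.

In their applications they cover several facial regions in turn. They judge competing tests partly by whether the p-values follow the order of the prediction errors. This raises the question of whether the order itself can be tested. Can a generator establish that the mouth matters more than the nose?

Write $R(Z)$ for the Bayes risk of predicting $Y$ from $Z$. For two masked images $Z_1$ and $Z_2$, we study
$$H_0:\ R(Z_1)\le R(Z_2)\qquad\text{against}\qquad H_1:\ R(Z_1)>R(Z_2).$$
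Under squared loss $R(Z_j)=\sigma^2+\Gamma_j$, where
$$\sigma^2=\mathbb E\|Y-\mathbb E[Y|X]\|^2,\qquad \Gamma_j=\mathbb E\|\mathbb E[Y|X]-\mathbb E[Y|Z_j]\|^2 .$$
A CMI test asks whether $\Gamma_1>0$. We ask whether $\Gamma_1>\Gamma_2$.

The difficulty is to bound $R(Z_1)$ from below, since what looks like noise could be a complicated function of $Z_1$. A generator limits this possibility, because a function of $Z_1$ does not change when the covered region is redrawn. We find exactly how much this limitation is worth.

### 1.1 Related literature

**Inference with a known covariate law.** The closest work is the floodgate method of Zhang and Janson (2020), in the model-X framework of Candès et al. (2018). It gives a lower confidence bound that can approach $\Gamma_1$ and an upper bound that can approach $\Gamma_2+\sigma^2$. Their Section 2.3 shows that the excess $\sigma^2$ cannot be removed from the upper bound. Combining the two orders the masks when $\Gamma_1-\Gamma_2>\sigma^2$. Although each bound is sharp, we show that their combination generally is not. Wang et al. (2023) give related bounds for a total variation measure of importance.

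**Inference with accurate regressions.** Dai et al. (2022) and Williamson et al. (2023) compare fitted risks under rate conditions on the learners. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove lower bounds under such conditions, including squared-error terms like the one in Theorem 9. Neuhof and Benjamini (2024) rank importance scores of a fitted model, which is a different target from the Bayes risk.

**Impossibility and optimal transport.** Distribution-free lower bounds on optimal risk are severely limited (Antos et al., 1999; Müller et al., 2025). Our impossibility proofs hide a random function in a continuous covariate, as in Shah and Peters (2020) and Barber (2020). Barycenters and their duals come from Carlier and Ekeland (2010) and Agueh and Carlier (2011). Their link to prediction under an independence constraint is known in fair regression (Chzhen et al., 2020; Le Gouic et al., 2020). Ji et al. (2023) use estimated transport duals to obtain valid causal bounds, and our tests follow the same principle. What is new here is that a barycenter problem gives the exact limit of inference on Bayes risks.

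### 1.2 Our contributions

**Table 1.** Gap $\Gamma_1-\Gamma_2$ above which two masks can be ordered in large samples.

| Approach | Information used | Gap |
|---|---|---|
| Comparing fitted risks | regression error at most $\delta$ | $\delta^2$ |
| Combining floodgate bounds | generator | $\sigma^2$ |
| Theorems 4 and 6 (exact) | generator | $\Delta(Z_1)$ |
| Theorem 9 (exact) | both | $\min\{\delta^2,\Delta(Z_1)\}$ |

Here $\Delta(Z_1)$ is a barycenter variance. It is strictly below $\sigma^2$ unless the regression residual is conditionally independent of $X$ given $Z_1$, and the ratio $\Delta(Z_1)/\sigma^2$ can be arbitrarily small. Our results are the following.

1. We characterize the alternatives to $H_0$ that a valid test can detect, for general losses and multivariate responses. One test detects all of them.
2. For scalar responses, we give a simple test whose size does not depend on its working models and whose power depends on their errors only at second order.
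3. We find the limiting confidence set for the risks of all masks. Under squared loss, the only contrasts that can always be certified in full are positive combinations of nested comparisons.

### 1.3 Organization and notations

Section 2 treats two masks and Section 3 treats many. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

We observe $n$ i.i.d. copies of $(X,Y)\sim P$, with $X\in\mathbb R^d$. The response space $\mathcal Y$ and the prediction space $\mathcal A$ are compact metric spaces, and the loss $\ell:\mathcal A\times\mathcal Y\to[0,B]$ is continuous. Squared loss means $\ell(a,y)=\|a-y\|^2$ with $\mathcal Y\subset\mathcal A\subset\mathbb R^{d_Y}$ and $\mathcal A$ convex. For a random element $W$,
$$R(W)=\inf_f\mathbb E\,\ell(f(W),Y)=\mathbb E\,H(P_{Y|W}),\qquad H(q)=\min_a\int\ell(a,y)\,dq(y).$$

A *view* is a Borel function of $X$ with values in a Euclidean space, such as a masked or pooled image. Auxiliary variables take values in standard Borel spaces and may live on an enlarged probability space. We write $W_p$ for the Wasserstein distance and $[k]=\{1,\dots,k\}$.

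Let $\mathcal P$ be the set of all laws of $(X,Y)$ with marginal $P_X$. A test has level $\gamma\in(0,1)$ if it rejects with probability at most $\gamma$ under every null law in $\mathcal P$. Our impossibility results allow the test to know $P_X$, so they cover perfect generators and unlimited unlabeled data.

## 2 Testing the Order of Two Masks

### 2.1 Population measure

For a view $Z$, define the *certifiable risk* and the *resolution* by
$$R^\flat(Z)=\inf_{A\perp X\mid Z}\mathbb E\,\ell(A,Y),\qquad \Delta(Z)=R(Z)-R^\flat(Z)\ge0 .$$
The prediction $A$ may depend on $Y$, provided that it reveals nothing about the covered region. Our population measure is
$$\theta(P)=R^\flat(Z_1)-R(Z_2)=R(Z_1)-R(Z_2)-\Delta(Z_1).$$

Let $\mathcal T(\lambda,q)$ be the optimal transport cost, for the cost $\ell$, between laws $\lambda$ on $\mathcal A$ and $q$ on $\mathcal Y$. For a bounded continuous function $w(x,y)$, put $w^*(x,a)=\min_y\{\ell(a,y)-w(x,y)\}$.

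**Proposition 1.** *The infimum defining $R^\flat(Z)$ is attained, and it equals each of the following:*

(a) $\min_{U\perp X}R(Z,U)$;

(b) $\mathbb E\min_\lambda\mathbb E[\mathcal T(\lambda,P_{Y|X})\mid Z]$;

(c) $\sup_w\Lambda(w)$, *where* $\Lambda(w)=\mathbb E\,w(X,Y)+\mathbb E\min_a\mathbb E[w^*(X,a)\mid Z]$.

A minimizer $\lambda_Z$ in (b) is a barycenter of the response laws of the images compatible with $Z$. Form (a) will give the impossibility result, and form (c) will give the test.

**Proposition 2.**

(a) *Under squared loss, $\Delta(Z)=\mathbb E\operatorname{tr}\operatorname{Cov}(\lambda_Z)\le\sigma^2$. Equality holds if and only if $Y-\mathbb E[Y|X]$ is conditionally independent of $X$ given $Z$.*

(b) *Let $\mathcal Y\subset\mathcal A=[0,1]$ and $\ell(a,y)=\psi(a-y)$ with $\psi$ convex. Write $Y=Q(X,V)$, where $Q(x,\cdot)$ is the conditional quantile function and $V$ is uniform and independent of $X$. Then $R^\flat(Z)=R(Z,V)$ for every view $Z$.*

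**Remark 3.** Let $\widetilde X$ be a fresh draw from $P_{X|Z}$. For a scalar response and squared loss, part (b) gives
$$R^\flat(Z)=\tfrac12\mathbb E\{Q(X,V)-Q(\widetilde X,V)\}^2=\tfrac12\mathbb E\,W_2^2(P_{Y|X},P_{Y|\widetilde X}).\tag{1}$$
Suppose $Y=m(X)+s(X)\varepsilon$, with $s\ge0$ and independent standardized noise $\varepsilon$. Then $\Delta(Z)=\mathbb E(\mathbb E[s(X)|Z])^2$, whereas $\sigma^2=\mathbb E\,s(X)^2$.

### 2.2 Testing procedure

**General loss.** For observation $i$, draw $\widetilde X_i^{(1)},\dots,\widetilde X_i^{(M)}$ independently from $P_{X|Z_1=Z_{1i}}$. Given $w$ and a predictor $f$, let
$$D_i(w,f)=w(X_i,Y_i)+\min_a\frac1M\sum_{m=1}^Mw^*(\widetilde X_i^{(m)},a)-\ell(f(Z_{2i}),Y_i).$$
This variable lies in an interval of length $b(w)=4\|w\|_\infty+2B$.

Let $w$ range over a countable uniformly dense subset of the compactly supported continuous functions. Let $f$ range over the finite step functions on dyadic cubes with values in a countable dense subset of $\mathcal A$. Enumerate the pairs as $(w_j,f_j)$, and reject $H_0$ when
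$$\widehat T_n=\max_{j\le n}\left\{\frac1n\sum_{i=1}^nD_i(w_j,f_j)-b(w_j)\sqrt{\frac{\log(n^2/\gamma)}{2n}}\right\}>0 .$$
The enumeration serves only to obtain consistency for every $P$. Validity also holds for pairs $(w,f)$ trained on an independent sample.

**Scalar response and squared loss.** Let $\mathcal Y\subset\mathcal A=[0,1]$. On an independent sample, fit a $[0,1]$-valued regression $\widehat g(Z_2)$ and a response generator $\widehat G(x,\eta)$, whose scalar noise $\eta$ has finite variance. Constrain the fit so that $\widehat G(x,0)\in[0,1]$ and all difference quotients of $\widehat G(x,\cdot):\mathbb R\to\mathbb R$ lie in $[l,Ll]$, for constants $l>0$ and $L\ge1$. Define
$$\tau_{x,x'}=\widehat G(x',\cdot)\circ\widehat G(x,\cdot)^{-1},\qquad
\varphi_{x,x'}(y)=y^2-\widehat G(x,0)\widehat G(x',0)-2\int_{\widehat G(x,0)}^y\tau_{x,x'}(t)\,dt .$$
The *one-draw test* rejects when
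$$\frac1n\sum_{i=1}^n\Big[\varphi_{X_i,\widetilde X_i^{(1)}}(Y_i)-\{Y_i-\widehat g(Z_{2i})\}^2\Big]>(4L+7)\sqrt{\frac{\log(1/\gamma)}{2n}}.\tag{2}$$

### 2.3 Theoretical properties

We begin with size and consistency. Note that $\theta(P)\le0$ under $H_0$.

**Theorem 4.** *For all $P$, $n$ and $M$, we have $\mathbb P(\widehat T_n>\theta(P))\le\gamma/n$. If $M\to\infty$ as $n\to\infty$, then $\widehat T_n\to\theta(P)$ in probability. The test therefore has level $\gamma$ and is consistent whenever $\theta(P)>0$.*

The converse requires the first view to contain some continuous information that the second lacks.

**Assumption 5.** The conditional law of $Z_1$ given $Z_2$ is almost surely nonatomic.

For masks, this holds if $X$ has a density and some pixel is visible in $Z_1$ but covered in $Z_2$. The masks may overlap.

**Theorem 6.** *Suppose Assumption 5 holds and $R(Z_1)-R(Z_2)\le\Delta(Z_1)$ under $P$. Then, for every $n$, every level-$\gamma$ test of $H_0$ rejects under $P$ with probability at most $\gamma$.*

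**Remark 7.** Dropping the last term of $D_i$ gives a lower confidence bound for $R(Z_1)$ that converges to $R^\flat(Z_1)$. For nonatomic $Z_1$, Lemma 13 shows that no valid bound can have a larger limit. Under squared or 0–1 loss, this limit is positive exactly when $Y$ and $X$ are conditionally dependent given $Z_1$. That can happen even when CMI holds.

We next consider alternatives close to the threshold. Conditionally on the training sample, put
$$\delta_1^2=\mathbb E\,W_2^2(\widehat P_{Y|X},P_{Y|X}),\qquad \delta_2^2=\mathbb E(\widehat g(Z_2)-\mathbb E[Y|Z_2])^2,$$
where $\widehat P_{Y|X=x}$ is the law of $\widehat G(x,\eta)$.

**Theorem 8.** *The test (2) has level $\gamma$ for all values of $\delta_1$ and $\delta_2$. Its power is at least $1-\beta$ if*
$$\theta(P)>(4L+7)\frac{\sqrt{\log(1/\gamma)}+\sqrt{\log(1/\beta)}}{\sqrt{2n}}+\frac{L(1+L)^2}{2}\delta_1^2+\delta_2^2 .$$

The constants do not depend on the dimension of $X$. For fixed $L$, errors of order $n^{-1/4}$ give consistency whenever $\sqrt n\,\theta(P)\to\infty$.

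Both tests also tolerate an independently trained image generator with mean total variation error at most $\epsilon$. The expectation bounds in their proofs then increase by at most $b(w_j)\epsilon$ and $(4L+7)\epsilon$, respectively. Adding these amounts to the thresholds preserves the level.

Finally, we ask whether ranking has the double robustness of CMI testing.

**Theorem 9.** *Take squared loss and suppose Assumption 5 holds. Let $g_j=\mathbb E_P[Y|Z_j]$ be given to the test, and let $\delta>0$. Require level $\gamma$ only over null laws $P'\in\mathcal P$ with $\|g_j-\mathbb E_{P'}[Y|Z_j]\|_{L_2}\le\delta$ for $j=1,2$. If*
$$\Gamma_1-\Gamma_2<\min\{\delta^2,\Delta(Z_1)\},$$
*then every such test has power at most $\gamma$ at $P$, for every $n$. If the reverse strict inequality holds, some such test is consistent at $P$.*

Suppose $\Delta(Z_1)$ stays bounded away from zero and the guaranteed regression error is $n^{-\alpha_2}$. Gaps below $n^{-2\alpha_2}$ are then undetectable. Ranking at the scale $n^{-1/2}$ therefore requires $\alpha_2\ge1/4$, however accurate the generator is.

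## 3 Comparing Many Masks

Let $X=(X^0,X^1,\dots,X^k)$ have a Lebesgue density. The block $X^0$ is a background that is never covered, and the other blocks are regions. For $S\subset[k]$, let $Z_S=(X^0,(X^j)_{j\in S})$. The *risk profile* of $P$ is the vector $(R(Z_S))_{S\subset[k]}$.

Take mutually independent variables $U^0,\dots,U^k$ that are jointly independent of $X$ but may depend on $Y$. Put $U_S=(U^0,(U^j)_{j\in S})$. Let $\mathcal I(P)$ be the closure of the set of all vectors
$$\big(R(Z_S,U_S)\big)_{S\subset[k]}$$
obtained in this way. It contains the true profile. The next theorem shows that it is exactly the uncertainty that data cannot remove.

**Theorem 10.**

(a) *Suppose $\mathcal I(P)$ meets the interior of a set $\mathcal N\subset\mathbb R^{2^k}$. Then, for every $n$, every level-$\gamma$ test of the hypothesis that the profile lies in $\mathcal N$ rejects under $P$ with probability at most $\gamma$.*

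(b) *There is a set $C_n$, depending on the sample and on $P_X$, such that for every $P\in\mathcal P$ we have $\mathbb P(\mathcal I(P)\subset C_n)\ge1-\gamma$, and $C_n\to\mathcal I(P)$ in Hausdorff distance in probability.*

In particular, any closed hypothesis disjoint from $\mathcal I(P)$ can be rejected consistently. Now let $Z_{-j}$ be the image with only region $j$ covered.

**Theorem 11.** *In the scalar setting of Proposition 2(b), the projection of $\mathcal I(P)$ on the coordinates of $Z_{-1},\dots,Z_{-k}$ is the box*
$$\prod_{j=1}^k\big[R^\flat(Z_{-j}),\,R(Z_{-j})\big].$$
*A level-$\gamma$ test of $R(Z_{-1})\le\dots\le R(Z_{-k})$ can have power above $\gamma$ at $P$, for some $n$, if and only if $R^\flat(Z_{-i})>R(Z_{-j})$ for some $i<j$.*

Example A3 shows that both statements fail for multivariate responses.

Many importance measures are linear in the profile, say $L_c=\sum_Sc_SR(Z_S)$. By Theorem 10, the largest limit of a valid lower confidence bound for $L_c$ is
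$$L_c^\flat=\min_{r\in\mathcal I(P)}\sum_Sc_Sr_S .$$
Call a family $\mathcal U$ of subsets of $[k]$ *increasing* if it is closed under taking supersets. Let $\kappa(c)=\max_{\mathcal U}\sum_{S\in\mathcal U}c_S$, where the maximum is over increasing families, including the empty one.

**Theorem 12.** *Under squared loss, $0\le L_c-L_c^\flat\le\kappa(c)\sigma^2$. For every $c$, the upper bound is attained by some law with a scalar response and $\sigma^2=1$. If $\sum_Sc_S=0$, then $L_c^\flat=L_c$ for all laws if and only if $L_c$ is a nonnegative combination of differences $R(Z_S)-R(Z_T)$ with $S\subset T$.*

Each such difference is the squared signal of a CMI problem. Thus every Shapley effect can be certified in full from below, but the difference of two Shapley effects in general cannot.

## 4 Examples

In Examples A1 and A3, the $X^j$ are independent and uniform on $[-1,1]$, $\xi_j=\operatorname{sign}(X^j)$, and the loss is squared error.

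**Example A1.** Let $Y=\beta_1\xi_1+\beta_2\xi_2+\varepsilon\,1\{|X^1|\le p\}$, where $\varepsilon$ is independent, bounded and centered, with variance $v^2$. After rescaling $Y$, Remark 3 gives $\Delta(Z_{-1})=p^2v^2$. Region 1 can be shown to matter more than region 2 exactly when
$$\beta_1^2-\beta_2^2>p^2v^2 .$$
The floodgate bounds need the gap $pv^2$, which is larger by the factor $1/p$.

Now take $p=1$ and let $\varepsilon$ have finite Fisher information for location. Moving $\beta_1$ by $o(n^{-1/2})$ from the threshold changes the law of the sample by $o(1)$ in total variation. By Theorem 6, the order $n^{-1/2}$ in Theorem 8 cannot be improved.

**Example A2.** Take $K$ classes and 0–1 loss. Let $Y=f(X)$ with probability $1-t$, and let $Y$ be a uniformly random label otherwise. Put $\mu_y=\mathbb P(f(X)=y\mid Z)$ and $\mu_*=\max_y\mu_y$.

Here $\mathcal T$ is the total variation distance. For a law $\lambda$, set $a=\sum_y\min(\lambda_y,t/K)\le t$. Then
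$$1-\mathbb E[\mathcal T(\lambda,P_{Y|X})\mid Z]\le a+\mu_*(1-a)\le t+(1-t)\mu_* .$$
Equality holds when $\lambda$ spreads mass $t$ uniformly and puts the rest on a maximizer of $\mu_y$. Hence $R^\flat(Z)=(1-t)(1-\mathbb E\mu_*)$ and
$$\Delta(Z)=t(1-1/K)=R(X).$$
Under Assumption 5, two masks can be ordered by accuracy exactly when their Bayes accuracies differ by more than the Bayes error of the uncovered image.

**Example A3.** Let $k=3$. Let $e(\xi_1,\xi_2)\in\mathbb R^2$ be the unit vector with angle $0,\pi/4,\pi/2,3\pi/4$ at $(-,-),(-,+),(+,+),(+,-)$, respectively. With an independent uniform sign $\varepsilon$, put
$$Y=\Big(\varepsilon\,e(\xi_1,\xi_2),\ \tfrac{\sqrt3}{2}(\xi_1+\xi_2)\Big)\in\mathbb R^3 .$$
Then $R(Z_{-1})=R(Z_{-2})=7/4$ and $R(Z_{-3})=1$. No valid test can show that region 1 matters more than region 3, and none can show that region 2 does. Yet the hypothesis that region 3 is the most important can be rejected consistently. The proof, in Appendix A.7, uses the inequality of Clauser et al. (1969).

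## 5 Conclusion

A conditional generator can reveal arbitrarily weak mean dependence on a region, but it can order two regions only beyond the resolution $\Delta$. We have computed this resolution, attained it with valid tests, and described the corresponding limit for all masks together.

The impossibility results concern validity that is uniform over the response law. Pointwise asymptotic validity, studied for conditional independence by Sutherland (2026), is a separate question. The enumeration in $\widehat T_n$ and the set $C_n$ are not computationally efficient. Practical multivariate versions and unbounded responses are left for future work.

## Appendix

We use Hoeffding's inequality and the following standard results.

- **Minimax** (Sion, 1958). Let a function be affine and continuous in each of two arguments, which range over convex sets in topological vector spaces. If the set of minimization is compact, then $\min\sup=\sup\min$.
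- **Measurable selection** (Aliprantis and Border, 2006, Theorem 18.19; Villani, 2009, Corollary 5.22). A function that is measurable in a parameter and continuous on a compact metric space has a measurable minimizer. Optimal couplings can be chosen measurably in their marginals.
- **Noise outsourcing** (Kallenberg, 2002, Lemma 3.22). Every probability kernel into a standard Borel space is the law of $a(z,U)$, for a measurable $a$ and a uniform $U$.
- **Monotone coupling** (Villani, 2003, Section 2.2). On the line, the quantile coupling minimizes $\mathbb E\,\psi(A-Y)$ for convex $\psi$.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathcal E$ be the set of laws $\Pi$ of $(X,A,Y')$ with $X\sim P_X$ and $A\perp X\mid Z$. The last condition says that
$$\mathbb E_\Pi\big[\{g(X)-\mathbb E[g(X)|Z]\}\,h(A)\big]=0$$
for all bounded Borel $g$ and continuous $h$. These constraints are linear. They pass to weak limits, because the factor in braces can be approximated in $L_1(P_X)$ by bounded continuous functions. Since $\mathcal E$ is also tight, it is convex and compact. Consider
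$$F(\Pi,w)=\mathbb E_Pw(X,Y)+\mathbb E_\Pi[\ell(A,Y')-w(X,Y')].$$
Its supremum over $w$ is $\mathbb E_\Pi\ell(A,Y')$ if $(X,Y')\sim P$, and is infinite otherwise. Hence $\min_\Pi\sup_wF=R^\flat(Z)$, and the minimum is attained.

For fixed $w$, conditional independence gives
$$\mathbb E_\Pi[\ell(A,Y')-w(X,Y')]\ge\mathbb E_\Pi w^*(X,A)\ge\mathbb E\min_a\mathbb E[w^*(X,a)|Z].$$
Choosing $A=a(Z)$ and then $Y'$ as measurable minimizers gives equality. So $\min_\Pi F=\Lambda(w)$, and (c) follows from the minimax theorem.

For (a), if $U\perp X$, every function of $(Z,U)$ is conditionally independent of $X$ given $Z$. Thus $R(Z,U)\ge R^\flat(Z)$. Conversely, represent the law of an optimal $A$ given $Z$ as $a(Z,U)$ with $U\perp X$, and draw $Y$ from $P_{Y|X,A}$. This reproduces the law of $(X,A,Y)$, so $R(Z,U)\le R^\flat(Z)$.

For (b), given $X$, any feasible pair $(A,Y)$ couples $P_{A|Z}$ with $P_{Y|X}$. Conversely, a measurable choice of barycenters and optimal couplings defines a feasible $A$. ∎

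*Proof of Proposition 2.* (a) Let $A$ be optimal, with conditional law $\lambda_Z$. The variable $\mathbb E[Y|Z,A]$ is also feasible, so optimality forces $A=\mathbb E[Y|Z,A]$. Pythagoras' theorem gives $\Delta(Z)=\mathbb E\|A-\mathbb E[A|Z]\|^2$.

Let $\mathcal R=Y-\mathbb E[Y|X]$. For $U\perp X$ we have $\mathbb E[Y|Z,U]=\mathbb E[Y|Z]+\mathbb E[\mathcal R|Z,U]$, so
$$R(Z)-R(Z,U)=\mathbb E\|\mathbb E[\mathcal R|Z,U]\|^2\le\sigma^2.\tag{3}$$
Equality holds exactly when $\mathcal R$ is a function of $(Z,U)$. By noise outsourcing, such a $U$ exists exactly when $\mathcal R\perp X\mid Z$. Now apply Proposition 1(a).

(b) Given a feasible $A$, let $A'$ be the $V$-quantile of $P_{A|Z}$. Conditionally on $X$, the pair $(A',Q(X,V))$ is the monotone coupling of the marginals of $(A,Y)$. Hence $R(Z,V)\le\mathbb E\,\ell(A,Y)$. Proposition 1(a) gives the reverse inequality. ∎

### A.2 Proof of Theorem 4

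The expectation of a minimum is at most the minimum of the expectations. With $\Lambda$ defined for the view $Z_1$, this gives
$$\mathbb E D_i(w,f)\le\Lambda(w)-\mathbb E\,\ell(f(Z_2),Y)\le\theta(P).\tag{4}$$
By Hoeffding's inequality, each of the $n$ terms in $\widehat T_n$ exceeds $\theta(P)$ with probability at most $\gamma/n^2$. This proves the first claim.

The functions $w^*(x,\cdot)$ are uniformly bounded and equicontinuous on the compact set $\mathcal A$. Their Monte Carlo averages therefore converge uniformly in $a$, in $L_1$. So the gap in the first inequality of (4) vanishes as $M\to\infty$. For fixed $j$, the $j$th term in $\widehat T_n$ then converges in probability to $\Lambda(w_j)-\mathbb E\,\ell(f_j(Z_2),Y)$.

It remains to see that these limits have supremum $\theta(P)$. We have
$$|\Lambda(w)-\Lambda(w')|\le2\,\mathbb E\sup_y|w(X,y)-w'(X,y)|,$$
so truncation and Proposition 1(c) give $\sup_j\Lambda(w_j)=R^\flat(Z_1)$. The step functions approximate every predictor in probability, so their risks have infimum $R(Z_2)$. All pairs are enumerated, which completes the proof. ∎

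### A.3 Hiding auxiliary variables in the image

Let $U=(U^j)_j$ be a finite family of independent variables, jointly independent of $X$ and possibly dependent on $Y$. For each $j$, let $W^j$ be a view with a nonatomic law.

Call a view $Z$ *regular* if each $W^j$ either is a function of $Z$ or has an almost surely nonatomic law given $Z$. Call $j$ *visible* in the first case, and let $U_Z$ collect the visible $U^j$.

**Lemma 13.** *There are random laws $P_h\in\mathcal P$ such that, as $h\to\infty$:*

(i) *$d_{\rm TV}(\mathbb E P_h^{\otimes n},P^{\otimes n})\to0$ for each $n$;*

(ii) *$\int f\,dP_h\to\int f\,dP$ in probability for each bounded Borel $f$;*

(iii) *$R_{P_h}(Z)\to R(Z,U_Z)$ in probability for each regular $Z$.*

*Proof.* Let $p(x,u)$ be the law of $Y$ given $(X,U)=(x,u)$. Partition the range of each $W^j$ into dyadic cubes of side $2^{-h}$, and attach an independent copy of $U^j$ to each cube. Let $u_h(x)$ list the copies attached to the cubes containing the points $W^j(x)$. Under $P_h$, let $Y$ given $X=x$ have law $p(x,u_h(x))$.

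Say that $x$ and $x'$ *collide in $j$* if $W^j(x)$ and $W^j(x')$ share a cube. Let $\pi_h$ be the probability that two independent images collide in some $j$. Nonatomicity gives $\pi_h\to0$. At points with no collisions, the values of $u_h$ are independent copies of $U$. The distance in (i) is therefore at most $\binom n2\pi_h$.

For bounded Borel $g$, the random integral $\int g(x,u_h(x))\,dP_X(x)$ has mean $\mathbb E\,g(X,U)$ and variance at most $\|g\|_\infty^2\pi_h$. This proves (ii).

Let $q_h(z)$ be the law of $Y$ given $(Z,U_Z)$, evaluated at $z$ and at the visible copies attached to $z$. The same variance bound gives
$$\int H(q_h(z))\,dP_Z(z)\to R(Z,U_Z)\quad\text{in probability}.\tag{5}$$
Now fix $z$ and condition on all visible copies. For continuous $f$ on $\mathcal Y$, the variable $\mathbb E_{P_h}[f(Y)|Z=z]$ has conditional mean $\int f\,dq_h(z)$. Its conditional variance is at most $\|f\|_\infty^2$ times the probability that two independent draws from $P_{X|Z=z}$ collide in some index that is not visible. For almost every $z$, this probability tends to zero.

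Countably many such $f$ metrize the compact space of laws on $\mathcal Y$, and $H$ is uniformly continuous on that space. By bounded convergence,
$$\mathbb E\int\big|H(P_{h,Y|Z=z})-H(q_h(z))\big|\,dP_Z(z)\to0 .$$
Together with (5), this proves (iii). ∎

We use the lemma as follows. If $P_h$ satisfies a null hypothesis with probability tending to one, then by (i) every level-$\gamma$ test of that hypothesis rejects under $P$ with probability at most $\gamma$.

### A.4 Proofs of Theorems 6, 8 and 9

*Proof of Theorem 6.* First suppose $\theta(P)<0$. Choose $U\perp X$ with $R(Z_1,U)=R^\flat(Z_1)$, and apply Lemma 13 with the single view $W=Z_1$. By Assumption 5, both $Z_1$ and $Z_2$ are regular, and $U$ is visible only from $Z_1$. Hence
$$R_{P_h}(Z_1)-R_{P_h}(Z_2)\to\theta(P)<0,$$
and $P_h$ is null with probability tending to one.

Now suppose $\theta(P)=0$. We always have $H(q)\ge\int\min_a\ell(a,y)\,dq(y)$. If equality holds for every $q$, all views have the same risk and $P$ is null. Otherwise choose $q$ with strict inequality, and let $P^\circ=P_X\otimes q$. Under $P^\circ$, the best action for $Y$ is independent of $X$, so $\theta(P^\circ)<0$.

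The map $P\mapsto R^\flat(Z_1)$ is convex on $\mathcal P$, because feasible joint laws can be mixed. The map $P\mapsto R(Z_2)$ is concave. Thus $\theta((1-t)P+tP^\circ)<0$ for $0<t\le1$. Apply the first case and let $t\to0$. ∎

*Proof of Theorem 8.* Fix $x,x'$ and write $\tau=\tau_{x,x'}$. Both $\tau$ and $\tau^{-1}=\tau_{x',x}$ are increasing and $L$-Lipschitz. The formula for the integral of an inverse function gives
$$(y-y')^2-\varphi_{x,x'}(y)-\varphi_{x',x}(y')=2\int_{\tau(y)}^{y'}\{\tau^{-1}(s)-y\}\,ds\in\big[0,\ L(y'-\tau(y))^2\big].$$
Put $Y=Q(X,V)$ and $\widetilde Y=Q(\widetilde X,V)$, with $V$ independent of $(X,\widetilde X)$. Exchangeability of $(X,\widetilde X)$ and equation (1) imply
$$0\le R^\flat(Z_1)-\mathbb E\,\varphi_{X,\widetilde X}(Y)\le\tfrac L2\,\mathbb E\{\widetilde Y-\tau_{X,\widetilde X}(Y)\}^2 .$$
Let $\eta$ be the $V$-quantile of the generator noise. Then
$$|\widetilde Y-\tau_{X,\widetilde X}(Y)|\le|\widetilde Y-\widehat G(\widetilde X,\eta)|+L\,|Y-\widehat G(X,\eta)| .$$
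Each absolute value on the right has $L_2$ norm $\delta_1$, since these are quantile couplings. Also $\mathbb E(Y-\widehat g(Z_2))^2=R(Z_2)+\delta_2^2$. The mean of a summand in (2) therefore lies in
$$\big[\theta(P)-\tfrac12L(1+L)^2\delta_1^2-\delta_2^2,\ \ \theta(P)\big].$$
On $[0,1]$ we have $|\tau|\le1+L$, and so $|\varphi|\le2L+3$. The summands thus lie in an interval of length $4L+7$. Both claims follow from Hoeffding's inequality. ∎

*Proof of Theorem 9.* For the first claim we may assume $\Gamma_1>\Gamma_2$. Choose $t\in(0,1)$ with $\Gamma_1-\Gamma_2<t\Delta(Z_1)<\delta^2$.

Let $U$ consist of an independent coin with success probability $t$ and a uniform variable $U'$. On success, couple $U'$ to $Y$ optimally, as in Proposition 1(a). On failure, make $U'$ independent of $(X,Y)$. Then $U\perp X$ and $R(Z_1,U)=R(Z_1)-t\Delta(Z_1)$.

Lemma 13 with $W=Z_1$ gives laws $P_h$ that satisfy $H_0$ with probability tending to one. Moreover,
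$$\|g_j-\mathbb E_{P_h}[Y|Z_j]\|_{L_2}^2=\mathbb E_{P_h}\|Y-g_j\|^2-R_{P_h}(Z_j).$$
By (ii) and (iii), this tends to $t\Delta(Z_1)<\delta^2$ for $j=1$ and to zero for $j=2$. So $P_h$ also meets the accuracy requirement with probability tending to one.

For the second claim, use Theorem 4 if $\Gamma_1-\Gamma_2>\Delta(Z_1)$. Otherwise $\Gamma_1-\Gamma_2>\delta^2$. The bounded variable $\|Y-g_1\|^2-\|Y-g_2\|^2-\delta^2$ then has positive mean under $P$ and nonpositive mean under every permitted null. Hoeffding's inequality gives a consistent test. ∎

### A.5 Proof of Theorem 10

For (a), choose $U$ whose profile lies in the interior of $\mathcal N$, and apply Lemma 13 with $W^j=X^j$. Every $Z_S$ is regular because $X$ has a density.

Part (b) needs a converse to that construction.

**Lemma 14.** *If $P_i\in\mathcal P$ and $P_i\to P$ weakly, then the distance from the profile of $P_i$ to $\mathcal I(P)$ tends to zero.*

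*Proof.* Changing a joint law by $\epsilon$ in total variation changes any Bayes risk by at most $B\epsilon$. Replacing $Y$ by $Y^*$ changes it by at most $\omega(\mathbb E\operatorname{dist}(Y,Y^*))$, where $\omega$ is a concave modulus of continuity of $\ell$ in $y$.

Let $[x]$ be the lower corner of the dyadic cube of side $2^{-h}$ containing $x$. Take $U$ uniform on $[0,1)^d$ and independent of $X$, and split it into blocks like $X$. Put $X^*=[X]+2^{-h}U$. Its density is the cube average of the density of $X$, so $\epsilon_h=d_{\rm TV}(P_{X^*},P_X)\to0$. Draw $Y^*$ from the response kernel of $P_i$ at $X^*$. The law of $(X^*,Y^*)$ is then within $\epsilon_h$ of $P_i$.

We claim that the risk of predicting $Y^*$ from $(Z_S,U_S)$ is within $2B\epsilon_h$ of $R_{P_i}(Z_S)$. To see this, replace the law of $X$ by that of $X^*$, at cost $B\epsilon_h$. This leaves the law of $(X^*,Y^*)$ unchanged and makes $X-[X]$ independent of $([X],U,Y^*)$. The risk then equals that of predicting $Y^*$ from the corresponding view of $X^*$, which is within $B\epsilon_h$ of $R_{P_i}(Z_S)$.

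Next, the law of $Y^*$ given $X$ depends only on $[X]$. Its mean total variation distance from $P_{i,Y|[X]}$ is at most $\epsilon_h$. Cubes are $P_X$-continuity sets, so $P_{i,Y|[X]}\to P_{Y|[X]}$ weakly, almost surely. Thus
$$\limsup_i\mathbb E\,W_1(P_{Y^*|X},P_{Y|X})\le\epsilon_h':=\operatorname{diam}(\mathcal Y)\,\epsilon_h+\mathbb E\,W_1(P_{Y|[X]},P_{Y|X}),$$
and $\epsilon_h'\to0$ by martingale convergence.

Given $(X,Y^*)$, draw $Y$ according to an optimal $W_1$ coupling of $P_{Y^*|X}$ and $P_{Y|X}$. Then $(X,Y)\sim P$, so the profile $(R(Z_S,U_S))_S$ belongs to $\mathcal I(P)$. As $i\to\infty$, its sup-norm distance from the profile of $P_i$ has upper limit at most $2B\epsilon_h+\omega(\epsilon_h')$. Let $h\to\infty$. ∎

To prove (b), take $(f_m)_{m\ge1}$ dense in the unit ball of the compactly supported continuous functions on $\mathbb R^d\times\mathcal Y$. The metric
$$\varrho(P,P')=\sum_m2^{-m}\Big|\int f_m\,d(P-P')\Big|$$
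metrizes weak convergence, and the empirical law satisfies $\mathbb E\,\varrho(\widehat P_n,P)\le n^{-1/2}$. Put $r_n=n^{-1/4}/\gamma$. Let $C_n$ be the closure of the set of profiles of laws $P'\in\mathcal P$ with $\varrho(\widehat P_n,P')<r_n$.

The event $\varrho(\widehat P_n,P)<r_n$ has probability at least $1-\gamma n^{-1/4}$. On this event, Lemma 13(ii) and (iii) give $\mathcal I(P)\subset C_n$. On the same event, every law used in $C_n$ is within $2r_n$ of $P$. Lemma 14 then gives the convergence. ∎

### A.6 Proofs of Theorems 11 and 12

*Proof of Theorem 11.* Proposition 1(a) shows that the projection lies in the box. Conversely, fix $t_1,\dots,t_k\in[0,1]$. Let $U^0=(V_0,V_1)$, where $V_0,V_1,U^1,\dots,U^k$ are independent uniforms, independent of $X$. Put
$$V=V_0+\sum_{j:\,V_1>t_j}U^j\pmod 1,\qquad Y=Q(X,V).$$
Then $V$ is uniform and independent of $(X,V_1)$, so $(X,Y)\sim P$.

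The view $Z_{-j}$ sees every auxiliary variable except $U^j$. If $V_1\le t_j$, these determine $V$. If $V_1>t_j$, then $V$ is uniform given these variables and $X$. By Proposition 2(b), the resulting risk is
$$t_jR^\flat(Z_{-j})+(1-t_j)R(Z_{-j}).$$
This gives the whole box.

If $R^\flat(Z_{-i})>R(Z_{-j})$ for some $i<j$, Theorem 4 supplies a consistent test. Otherwise all these inequalities hold with $\le$. The perturbation in the proof of Theorem 6 lets us assume that they hold with $<$.

Put $a_j=\max_{i\le j}R^\flat(Z_{-i})$ and $b_j=\min_{i\ge j}R(Z_{-i})$. Both sequences are nondecreasing, with $a_j\le b_j$ and $a_j<b_{j+1}$. The point with coordinates $a_j+\frac j{k+1}(b_j-a_j)$ therefore lies in the box and is strictly increasing. Apply Theorem 10(a). ∎

*Proof of Theorem 12.* By (3), the function $d(S)=R(Z_S)-R(Z_S,U_S)$ is nondecreasing in $S$ and takes values in $[0,\sigma^2]$. Its upper level sets are increasing families, so
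$$\sum_Sc_Sd(S)=\int_0^{\sigma^2}\sum_{S:\,d(S)>t}c_S\,dt\le\kappa(c)\sigma^2 .$$

For sharpness we use the secret sharing scheme of Benaloh and Leichter (1990). Let $\mathcal U$ attain $\kappa(c)$, and let $\zeta$ be a uniform sign. Given $\zeta$, and independently for each $T\in\mathcal U$, draw signs $(\zeta_{T,j})_{j\in T\cup\{0\}}$ uniformly subject to having product $\zeta$. Let $X^j$ be an integer encoding the signs with second index $j$, plus independent uniform noise on $[0,1)$. Then $X$ has a density. The view $Z_S$ determines $\zeta$ if $S\in\mathcal U$, and is independent of $\zeta$ otherwise.

Put $Y=\zeta U^0$, where $U^0$ is an independent uniform sign, and take the other $U^j$ constant. Then $\sigma^2=1$ and $d(S)=1\{S\in\mathcal U\}$, so the bound is attained.

Finally, suppose $\sum_Sc_S=0$. Then $\kappa(c)=0$ exactly when $\sum_Sc_Sd(S)\le0$ for every nondecreasing real function $d$. By Farkas' lemma, this holds exactly when $c$ lies in the cone generated by the coefficient vectors of the nested differences. ∎

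### A.7 Verification of Example A3

Arrange the four values of $(\xi_1,\xi_2)$ in a cycle, in the order listed. Along its edges, the inner products of the vectors $e$ are $2^{-1/2}(1,1,1,-1)$. Covering region 1 merges the endpoints of two opposite edges. Covering region 2 does the same for the other two.

For either mask, take an independent sign $U$ and set $\varepsilon=\pm U$, with signs depending on $(\xi_1,\xi_2)$, so that the merged vectors have inner product $2^{-1/2}$. This gives
$$R^\flat(Z_{-j})\le\tfrac34+\tfrac12(1-2^{-1/2})<1=R(Z_{-3}),\qquad j=1,2 .$$
Theorem 6 rules out both pairwise comparisons.

Now take any $U\perp X$, and reveal $W=(U,X^0,X^3,|X^1|,|X^2|)$ to both views. This can only lower their risks, and $W$ is independent of $(\xi_1,\xi_2)$. Let $m_u\in[-1,1]$ be the conditional mean of $\varepsilon$ given $W$ at vertex $u$. The two risks sum to at least
$$\frac72-\frac12\,\mathbb E\sum_{\text{edges }uv}\Big\|\frac{m_ue_u+m_ve_v}{2}\Big\|^2 .$$
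The sum over edges is convex in $m$, so it is largest when all $m_u=\pm1$. There it equals
$$2+2^{-3/2}(m_1m_2+m_2m_3+m_3m_4-m_4m_1)\le2+2^{-1/2},$$
because the four signs in parentheses have product $-1$.

Write $r_j$ for the coordinate of $r\in\mathcal I(P)$ that corresponds to $Z_{-j}$. We have shown that
$$r_1+r_2\ge\tfrac52-2^{-3/2}>2\ge2r_3 .$$
So $\mathcal I(P)$ is disjoint from the closed set $\{r_1\le r_3,\ r_2\le r_3\}$, and Theorem 10(b) gives a consistent test. ∎
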